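\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Eb}{\mathcal{E}_{\mathrm{Bias}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Th}{\widehat{\mathsf{T}}}
\newcommand{\DD}{D_{\mathrm{AC}}}
\newcommand{\C}{\mathfrak{C}}
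\newcommand{\cc}{\mathfrak{c}}
\newcommand{\Hf}{\mathfrak{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A Short Proof of the Error Bound for Triangular Transport Maps\\
Trained with a Conditional MMD Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A triangular transport map can be trained for conditional sampling by minimizing the squared maximum mean discrepancy (MMD) between generated and true conditionals, averaged over the conditioning variable. Martino, Hosseini, Sagiv and Taghvaei proved that, with $m$ observations, $n$ reference samples per observation and entropy exponent $\gamma$, the error of this estimator is controlled by the bias plus terms of order $(\log(m)/m)^{2/(2+\gamma)}$ and $1/\sqrt{mn}$. We give a short proof of their theorem under the same assumptions. It uses Bernstein's inequality on one finite net, the bounded differences inequality, and one chaining lemma, which we prove in a paragraph and apply twice. It needs no localization, no concentration inequality for suprema and no decomposition of $U$-statistics. The conclusion is also slightly stronger: all constants are explicit, the bias has leading constant one in the root-mean-square error, the confidence parameter enters additively, and one error term disappears.
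\end{abstract}

\section{Introduction}
A conditional generative model is trained on joint samples of a pair $(y,u)$ and is then asked to simulate $u$ at values of $y$ that it has never seen. Triangular transport maps are a standard way to build such models \cite{baptista2024conditional}. Martino, Hosseini, Sagiv and Taghvaei \cite{MHST} recently studied what happens when these maps are trained with objectives based on the maximum mean discrepancy (MMD). Their main theorem \cite[Thm.~4.5]{MHST} is a non-asymptotic bound, with fast rates, on the error of the generated conditionals. Its proof passes through thirteen auxiliary statements and imports several substantial results on empirical processes. This raises the question that we address here: {\it How much empirical process theory does this error bound need?} We show that two textbook tail inequalities and union bounds over finite sets are enough.

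\subsection{Estimating conditionals with triangular maps}
Let $\Y,\U,\V$ be separable Hilbert spaces, $\nu$ a target probability measure on $\Y\times\U$, and $\eta_\V$ a reference probability measure on $\V$. A map $\T:\Y\times\V\to\U$ defines the triangular map $(y,v)\mapsto(y,\T(y,v))$, which models the conditional $\nu(\cdot\mid y)$ by the pushforward $\T(y,\cdot)\#\eta_\V$. For a kernel $K$ on $\U$, the \emph{average conditional estimation error} of $\T$ and the bias of a hypothesis class $\TT$ are
\begin{equation}\label{eq:DAC}
\DD(\nu,\T)\coloneqq\int_\Y\mathrm{MMD}_K^2\big(\nu(\cdot\mid y),\T(y,\cdot)\#\eta_\V\big)\,\nu_\Y(\dd y),
\qquad \Eb^2\coloneqq\inf_{\T\in\TT}\DD(\nu,\T).
\end{equation}
Two estimators minimize an empirical surrogate of \eqref{eq:DAC} built from $m$ samples of $\nu$. The idealized estimator $\Th^m$ integrates exactly against $\eta_\V$, while the practical estimator $\Th^{m,n}$ uses $n$ reference samples per observation.

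\subsection{Overview of main results}
\paragraph{The error bound}
Suppose that $K$ is bounded and Lipschitz, and that the metric entropy of the model in the uniform norm is at most of order $\delta^{-\gamma}\log(1+\delta^{-1})$ with $\gamma\in[0,1)$. Theorem~\ref{thm:main} states that, with probability at least $1-2e^{-t}$,
\[
\sqrt{\DD(\nu,\Th^{m,n})}\le\Eb+34\,\varepsilon_m+\sqrt{\varrho_{m,n}},\qquad
\varepsilon_m^2\asymp\Big(\frac{\log m}{m}\Big)^{\frac{2}{2+\gamma}}+\frac tm,\quad
\varrho_{m,n}\asymp\sqrt{\frac{1+t}{mn}},
\]
and that the last term is absent for $\Th^m$. Squaring recovers all of \cite[Thm.~4.5]{MHST}, including its dependence on the kernel and entropy constants (Corollary~\ref{cor:MHST}).

\paragraph{Fast rates without localization}
We cover the class once, at the scale $\varepsilon_m$ of the final rate. On the finitely many centers, Bernstein's inequality gives the fast rate. Every other element is within $2\varepsilon_m$ of its center in the \emph{uniform} norm, and at that distance a chaining bound that ignores variances already costs only $O(\varepsilon_m^2)$. Variances and chaining are therefore never needed in the same step.

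\paragraph{Reference sampling without variance computations}
Given the data, we regard the objective as a function of $mn$ independent reference samples rather than of $m$ independent blocks. Each sample enters a fraction $2/(mn)$ of its terms, so the same chaining lemma gives the rate $1/\sqrt{mn}$.

\subsection{Outline}
\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation and states the two inequalities that we use without proof.
\item Section~\ref{sec:setup} defines the estimators.
\item Section~\ref{sec:analysis} states the assumptions and the bounds, and compares our argument with the original one.
\item Appendix~\ref{app:proof} contains the complete proof.
\end{itemize}

\subsection{Related literature}
The criterion \eqref{eq:DAC} and its interpretation as least-squares regression for the conditional mean embedding come from \cite{park2020measure}. The estimator appears in \cite{huang2022evaluating} and, for the energy kernel, in \cite{shen2025engression}. The theorem reproved here is due to \cite{MHST}, from which we keep the notation and three elementary reductions: the passage to a regression problem, the bound on the bias, and the treatment of $\Th^{m,n}$ as an approximate minimizer of the idealized objective. We replace the probabilistic part of their proof, which rests on one-shot localization and a two-norm maximal inequality, both taken from \cite{divol2025optimal}, and on Bousquet's form of Talagrand's inequality \cite{bousquet2002bennett}. The results of \cite{MHST} on joint MMD objectives do not depend on this theorem and are not discussed here.

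Two other recent analyses are close. Chai, Fan and Gu \cite[App.~D]{chai2026neural} obtain an oracle inequality of the same shape for neural networks with scalar responses. According to the comparison in \cite[Sec.~1.4]{MHST}, they treat the data by local Rademacher complexities and peeling, and the reference samples by Hoeffding-type bounds conditional on the data. We follow them in conditioning on the data. Wang, Song and Yang \cite{wang2026identifiable} reach fast rates with fixed $n$ for monotone scalar generators, using a cover at the single resolution $1/m$. A single cover with a deterministic discretization error does not suffice for the present theorem: it gives $\inf_\delta(\delta+\delta^{-\gamma}/m)\asymp m^{-1/(1+\gamma)}$ up to logarithms, which is too slow when $\gamma>0$.

Our tools are classical. The chaining lemma is a tail form of Dudley's bound \cite{dudley1967sizes} with its usual proof; see \cite[Sec.~8.1]{vershynin2018}. Treating a coarse cover by a fast-rate argument and its cells by chaining goes back at least to \cite{opper1999,cesabianchi2001} for the logarithmic loss. For the square loss it underlies the aggregation procedures of \cite{rakhlin2017empirical,gaillard2015chaining}, whereas we use the cover only to analyze the plain empirical minimizer. Applying Bernstein's inequality to the excess loss over the regression function is standard \cite{gyorfi2002}, as is applying bounded differences to empirical MMDs \cite{gretton2012}. Our contribution is to combine these ideas into a short proof of the full theorem.

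\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}\label{subsec:notation}
We write $\nu_\Y$ for the $\Y$-marginal of $\nu$ and $\mu f\coloneqq\int f\,\dd\mu$. The symbol $\lesssim$ hides a universal constant. As in \cite[Sec.~2.1]{MHST}, Hilbert spaces are separable, maps are measurable, and we assume that suprema over the hypothesis class can be computed along a countable subclass.\footnote{Some such convention is needed because the norms below are essential suprema. By dominated convergence, it holds under our assumptions whenever $\TT$ has a countable subclass of which every element of $\TT$ is a pointwise sequential limit.} When bounding a supremum we may therefore take the class to be countable.

The metric entropy $\Hf(\delta,A,d)$ is the logarithm of the least number of balls of radius $\delta$, in the pseudometric $d$, that cover $A$. A \emph{$\delta$-rounding} of a set $S$ is a map $\pi:S\to S$ with $d(s,\pi s)\le2\delta$ for all $s$. Every $S\subseteq A$ has a $\delta$-rounding with at most $e^{\Hf(\delta,A,d)}$ values: choose one point of $S$ in each ball that meets $S$.

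\subsection{Mean embeddings and MMD}
Let $K$ be a bounded positive semidefinite kernel on $\U$ with reproducing kernel Hilbert space $\KK$, and let $\varphi(u)\coloneqq K(u,\cdot)$, so that $K(u,u')=\langle\varphi(u),\varphi(u')\rangle$. Norms and inner products without subscript are those of $\KK$. By definition, $\mathrm{MMD}_K(\mu,\mu')=\|\mu\varphi-\mu'\varphi\|$. For $g:\Y\to\KK$, we denote by $\|g\|_2$ and $\|g\|_\infty$ the $L^2(\nu_\Y)$ and $L^\infty(\nu_\Y)$ norms of $y\mapsto\|g(y)\|$.

\subsection{Two concentration inequalities}
Let $\xi_1,\dots,\xi_N$ be independent and let $z>0$.
\begin{itemize}
\item {\bf Bernstein's inequality} \cite[Thm.~2.10]{BLM}. If each $\xi_i$ has law $\mu$, $|f|\le b$ and $\mu f^2\le\sigma^2$, then
\begin{equation}\label{eq:bernstein}
\Prob\bigg(\Big|\frac1N\sum_{i=1}^Nf(\xi_i)-\mu f\Big|>\sigma\sqrt{\frac{2z}{N}}+\frac{bz}{N}\bigg)\le2e^{-z}.
\end{equation}
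\item {\bf McDiarmid's bounded differences inequality} \cite[Thm.~6.2]{BLM}. If changing any one argument changes $F=F(\xi_1,\dots,\xi_N)$ by at most $c$, then
\begin{equation}\label{eq:mcdiarmid}
\Prob\Big(|F-\Ex F|>c\sqrt{Nz/2}\Big)\le2e^{-z}.
\end{equation}
It suffices to check the hypothesis with each $\xi_i$ restricted to a set of full measure.
\end{itemize}

\section{Problem setup}\label{sec:setup}
The conditional mean embeddings of the target and of a map $\T$ are
\[
g^\dagger(y)\coloneqq\int_\U\varphi(u)\,\nu(\dd u\mid y),\qquad
g_\T(y)\coloneqq\int_\V\varphi(\T(y,v))\,\eta_\V(\dd v),
\]
so that $\DD(\nu,\T)=\|g_\T-g^\dagger\|_2^2$. Let $\nu^m$ be the empirical measure of i.i.d.\ samples $(y_i,u_i)\sim\nu$, $i\le m$. Independently of these, draw i.i.d.\ samples $v_{i,j}\sim\eta_\V$ for $i\le m$ and $j\le n$, where $n\ge2$. As in \cite{MHST}, the minima below are assumed to be attained.

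\begin{problem}[Idealized empirical minimization]
Find $\Th^m\in\argmin_{\T\in\TT}M(\nu^m,\T)$, where
\[
M(\nu^m,\T)\coloneqq\frac1m\sum_{i=1}^m\|g_\T(y_i)-\varphi(u_i)\|^2.
\]
\end{problem}

\begin{problem}[Fully empirical minimization]
Find $\Th^{m,n}\in\argmin_{\T\in\TT}M^n(\nu^m,\T)$, where
\begin{equation}\label{eq:Mn}
M^n(\nu^m,\T)\coloneqq\frac{1}{mn(n-1)}\sum_{i=1}^m\sum_{j\ne l}
\big\langle\varphi(\T(y_i,v_{i,j}))-\varphi(u_i),\,\varphi(\T(y_i,v_{i,l}))-\varphi(u_i)\big\rangle
\end{equation}
and the inner sum runs over ordered pairs of distinct indices in $\{1,\dots,n\}$.
\end{problem}

Expanding the inner product in \eqref{eq:Mn} into four kernel evaluations gives the objective exactly as it is written in \cite[Problem~3.7]{MHST}.

\section{Error analysis of the conditional MMD minimizer}\label{sec:analysis}

\subsection{Assumptions and setup}
Let $\HH$ be a Hilbert space of maps from $\V$ to $\U$ that contains $\T(y,\cdot)$ for every $\T\in\TT$ and $\nu_\Y$-a.e.\ $y$. Put $\|\T\|_\infty\coloneqq\esssup_{y\sim\nu_\Y}\|\T(y,\cdot)\|_\HH$ and $\G_\TT\coloneqq\{g_\T\mid\T\in\TT\}$, and fix $\gamma\in[0,1)$. The following are Assumptions 4.1 and 4.3 of \cite{MHST}.

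\begin{assumption}\label{ass:1}
There are constants $B_K,L_K,C_{1,\eta_\V},C_{\G_\TT}\ge1$ such that:
\begin{enumerate}
\item \emph{(Bounded kernel)} $\|\varphi(u)\|\le B_K$ for all $u\in\U$.
\item \emph{(Lipschitz kernel)} $\|\varphi(u)-\varphi(u')\|\le L_K\|u-u'\|_\U$ for all $u,u'\in\U$.
\item \emph{($L^1$ embedding)} $\|\cdot\|_{L^1(\V,\U;\eta_\V)}\le C_{1,\eta_\V}\|\cdot\|_\HH$ on $\HH$.
\item \emph{(Entropy of $\G_\TT$)} $\Hf(\delta,\G_\TT,\|\cdot\|_\infty)\le C_{\G_\TT}\delta^{-\gamma}\log(1+\delta^{-1})$ for all $\delta>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:2}
There are constants $C_{\infty,\eta_\V},C_\TT\ge1$ such that:
\begin{enumerate}
\item \emph{($L^\infty$ embedding)} $\|\cdot\|_{L^\infty(\V,\U;\eta_\V)}\le C_{\infty,\eta_\V}\|\cdot\|_\HH$ on $\HH$.
\item \emph{(Entropy of $\TT$)} $\Hf(\delta,\TT,\|\cdot\|_\infty)\le C_\TT\delta^{-\gamma}\log(1+\delta^{-1})$ for all $\delta>0$.
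\end{enumerate}
\end{assumption}

Under Assumption~\ref{ass:2} we use the constants $\Lambda_\infty\coloneqq L_KC_{\infty,\eta_\V}$, $R_\TT\coloneqq\operatorname{diam}_{\|\cdot\|_\infty}(\TT)$ and
\[
\cc_1\coloneqq\min\{R_\TT,2B_K/\Lambda_\infty\},\qquad
\C_4\coloneqq B_K\Lambda_\infty\sqrt{C_\TT}\,\cc_1^{1-\gamma/2}\sqrt{\log(e+\cc_1^{-1})}
\]
of \cite{MHST}. If $R_\TT=0$, then $\C_4$ and the constant $\C_3$ below are read as $0$.

\subsection{Error bounds for \texorpdfstring{$\Th^m$ and $\Th^{m,n}$}{the two estimators}}

\begin{theorem}[Explicit error bound]\label{thm:main}
Let Assumption~\ref{ass:1} hold, and let $m\ge3$ and $t>0$.
\begin{enumerate}
\item With probability at least $1-e^{-t}$,
\[
\sqrt{\DD(\nu,\Th^m)}\le\Eb+34\,\varepsilon_m,\qquad
\varepsilon_m^2\coloneqq\Big(\frac{2C_{\G_\TT}B_K^2\log m}{m}\Big)^{\frac2{2+\gamma}}+\frac{B_K^2(t+2)}{m}.
\]
\item If Assumption~\ref{ass:2} also holds and $n\ge2$, then with probability at least $1-2e^{-t}$,
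\[
\sqrt{\DD(\nu,\Th^{m,n})}\le\Eb+34\,\varepsilon_m+\sqrt{\varrho_{m,n}},\qquad
\varrho_{m,n}\coloneqq1440\,\frac{\C_4+2B_K^2\sqrt{t+1}}{\sqrt{mn}}.
\]
\item If $\T^\dagger(y,\cdot)\in\HH$ and $\T^\dagger(y,\cdot)\#\eta_\V=\nu(\cdot\mid y)$ for $\nu_\Y$-a.e.\ $y$, then
\[
\Eb\le L_KC_{1,\eta_\V}\inf_{\T\in\TT}\|\T-\T^\dagger\|_\infty.
\]
\end{enumerate}
\end{theorem}

The numerical constants have not been optimized. The theorem of Martino, Hosseini, Sagiv and Taghvaei consists of item 3 and the following two bounds.

\begin{corollary}[{\cite[Thm.~4.5]{MHST}}]\label{cor:MHST}
Put $C_{\mathcal L}\coloneqq2C_{\G_\TT}(8B_K)^\gamma\log(e+8B_K)$, $\C_1\coloneqq C_{\mathcal L}B_K^{2-\gamma}$, $\C_2\coloneqq C_{\mathcal L}B_K^2/(1-\gamma)^2$ and
\[
\mathcal S_m\coloneqq(1+t)^2\bigg(\Big(\frac{\C_1\log m}{m}\Big)^{\frac2{2+\gamma}}+\frac{\C_2\log m}{m}\bigg).
\]
Under the hypotheses and with the probabilities of items 1 and 2 of Theorem~\ref{thm:main}, respectively,
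\[
\DD(\nu,\Th^m)\lesssim\Eb^2+\mathcal S_m,\qquad
\DD(\nu,\Th^{m,n})\lesssim\Eb^2+\mathcal S_m+\frac{\C_3}{m}+\frac{\C_4+B_K^2\sqrt t}{\sqrt{mn}},
\]
where $\C_3\coloneqq B_K\Lambda_\infty C_\TT\cc_2^{1-\gamma}\log(e+\cc_2^{-1})/(1-\gamma)^2$ and $\cc_2\coloneqq\min\{R_\TT,6B_K/(5\Lambda_\infty)\}$.
\end{corollary}

\begin{remark}[Comparison of the two statements]
Theorem~\ref{thm:main} has no factors $(1+t)^2$ or $(1-\gamma)^{-2}$, and no term $\C_3/m$. Moreover, the bias has coefficient one. Taking $t=2\log m$ and applying the Borel--Cantelli lemma thus shows that $\DD(\nu,\Th^{m,n})\to\Eb^2$ almost surely as $m\to\infty$, for fixed $\TT$ and $n\ge2$. When $\Eb>0$, this cannot be read off Corollary~\ref{cor:MHST}. We do not claim a fast rate for $\DD-\Eb^2$ in that case, since squaring produces cross terms.
\end{remark}

\subsection{High level strategy of Theorem~\ref{thm:main}}
Let $X_g$ be the difference between the empirical and the population excess risk of $g\in\G_\TT$ over $g^\dagger$. We choose $\varepsilon_m$ so that $m\varepsilon_m^2/B_K^2$ exceeds $t$ plus the entropy at scale $\varepsilon_m$, and we fix an $\varepsilon_m$-rounding $\pi$. Then, simultaneously for all $g$,
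\[
|X_g|\le\underbrace{|X_{\pi g}|}_{\text{Bernstein}}+\underbrace{|X_g-X_{\pi g}|}_{\text{chaining}}
\lesssim\varepsilon_m\|g-g^\dagger\|_2+\varepsilon_m^2.
\]
Completing a square turns this into a bound for every approximate minimizer of $M(\nu^m,\cdot)$. A second application of the chaining lemma, now with a constant rounding, shows that $\Th^{m,n}$ is such a minimizer with tolerance $\varrho_{m,n}$. The table lists what this replaces.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.53\textwidth}p{0.39\textwidth}}
\hline
Step in \cite[App.~C]{MHST} & Step here\\
\hline
One-shot localization, the segment hull, its entropy and local fluctuations, and the radius equation (C.3, C.9--C.13) & Bernstein's inequality on one net and a quadratic inequality (Proposition~\ref{prop:target})\\
Two-norm maximal inequality, Bousquet's inequality and entropy integrals (C.5, C.7, C.8) & A union bound and a geometric series (Lemma~\ref{lem:chain})\\
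Decomposition of the $U$-statistic, variances of its parts and the resulting uniform bound (C.14, C.15) & Counting the terms that contain one sample (Proposition~\ref{prop:reference})\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}
The error bound of \cite{MHST} follows, in a slightly sharper form, from Bernstein's inequality and chaining with bounded differences. The argument relies on two features of its hypotheses: the kernel is bounded, and entropy is measured in the uniform norm. The more general tools of \cite{MHST} were chosen partly with unbounded kernels and weighted norms in mind, and we make no claim about those extensions.

\section*{Use of large language models}
This article, including its proofs, was written by the large language model Claude.

\appendix
\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:MHST}}\label{app:proof}
Throughout, Assumption~\ref{ass:1} is in force, $m\ge3$ and $t>0$. We abbreviate $B\coloneqq B_K$, $\Lambda\coloneqq\Lambda_\infty$ and $\varepsilon\coloneqq\varepsilon_m$.

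\subsection{The regression problem and the bias}
The vectors $\varphi(u)$, $g_\T(y)$ and $g^\dagger(y)$ all lie in the ball of radius $B$ of $\KK$. For $p,q,p',q',w$ in this ball,
\begin{equation}\label{eq:lip}
\begin{split}
\big|\langle p-w,q-w\rangle-\langle p'-w,q'-w\rangle\big|
&=\big|\langle p-p',q-w\rangle+\langle p'-w,q-q'\rangle\big|\\
&\le2B\big(\|p-p'\|+\|q-q'\|\big).
\end{split}
\end{equation}
For $g\in\G_\TT$, define the excess loss and the error
\[
f_g(y,u)\coloneqq\|g(y)-\varphi(u)\|^2-\|g^\dagger(y)-\varphi(u)\|^2,\qquad\E(g)\coloneqq\|g-g^\dagger\|_2.
\]
Then $\DD(\nu,\T)=\E(g_\T)^2$, and $M(\nu^m,\T)-\nu^mf_{g_\T}$ does not depend on $\T$.

\begin{lemma}[Excess loss]\label{lem:loss}
For $g,g'\in\G_\TT$,
\[
\nu f_g=\E(g)^2,\qquad|f_g|\le4B^2,\qquad\nu f_g^2\le16B^2\E(g)^2,\qquad
|f_g-f_{g'}|\le4B\|g-g'\|_\infty\quad\nu\text{-a.e.}
\]
\end{lemma}

\begin{proof}
We have $f_g=\|g(y)-g^\dagger(y)\|^2+2\langle g(y)-g^\dagger(y),g^\dagger(y)-\varphi(u)\rangle$, and the last term has mean zero given $y$. This proves the identity. Both squares in the definition of $f_g$ lie in $[0,4B^2]$, so $|f_g|\le4B^2$. The remaining claims follow from \eqref{eq:lip}, which gives $|f_g|\le4B\|g(y)-g^\dagger(y)\|$ and $|f_g-f_{g'}|\le4B\|g(y)-g'(y)\|$.
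\end{proof}

\begin{proof}[Proof of item 3 of Theorem~\ref{thm:main}]
For $\T\in\TT$ and $\nu_\Y$-a.e.\ $y$, we have $g^\dagger(y)=g_{\T^\dagger}(y)$ and hence
\[
\|g_\T(y)-g^\dagger(y)\|\le L_K\int_\V\|\T(y,v)-\T^\dagger(y,v)\|_\U\,\eta_\V(\dd v)\le L_KC_{1,\eta_\V}\|\T-\T^\dagger\|_\infty.
\]
Take the $L^2(\nu_\Y)$ norm and then the infimum over $\T$.
\end{proof}

\subsection{A chaining lemma}
The entropies in Assumptions~\ref{ass:1} and~\ref{ass:2} are bounded, respectively, by
\[
h_\G(\delta)\coloneqq C_{\G_\TT}\delta^{-\gamma}\log(e+\delta^{-1}),\qquad
h_\TT(\delta)\coloneqq C_\TT\delta^{-\gamma}\log(e+\delta^{-1}).
\]
Both functions satisfy $h(\delta/4)\le9h(\delta)$, because $4^\gamma\le4$ and $e+4/\delta\le(e+1/\delta)^2$.

\begin{lemma}[Chaining]\label{lem:chain}
Let $(S,d)$ be a countable pseudometric space. Suppose that, for every $\delta>0$, it has a $\delta$-rounding with at most $e^{h(\delta)}$ values, and that $h(\delta/4)\le9h(\delta)$. Let $(X_s)_{s\in S}$ be real random variables such that, for some $a>0$,
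\begin{equation}\label{eq:increments}
\Prob\big(|X_s-X_{s'}|>a\,d(s,s')\sqrt z\big)\le2e^{-z},\qquad s,s'\in S,\ z>0.
\end{equation}
Let $r>0$ and $x\ge\max\{h(r),1\}$, and fix an $r$-rounding $\pi$ with at most $e^x$ values. Then, with probability at least $1-e^{-x}$,
\[
\sup_{s\in S}|X_s-X_{\pi s}|\le60\,ar\sqrt x.
\]
\end{lemma}

\begin{proof}
Put $\pi_0\coloneqq\pi$. For $k\ge1$, choose a $4^{-k}r$-rounding $\pi_k$ with at most $\exp(9^kx)$ values. As $s$ varies, the pair $(\pi_ks,\pi_{k-1}s)$ takes at most $\exp(2\cdot9^kx)$ values, and $d(\pi_ks,\pi_{k-1}s)\le10\cdot4^{-k}r$. Apply \eqref{eq:increments} to each such pair with $z=4\cdot9^kx$. Outside an event of probability at most $\sum_{k\ge1}2\exp(-2\cdot9^kx)\le e^{-x}$, we obtain
\[
|X_{\pi_ks}-X_{\pi_{k-1}s}|\le20\,(3/4)^k\,ar\sqrt x\qquad\text{for all }s\in S,\ k\ge1.
\]
Summing gives $|X_{\pi_ks}-X_{\pi s}|\le60\,ar\sqrt x$ for all $s$ and $k$. For each of the countably many $s$, \eqref{eq:increments} shows that $X_{\pi_ks}\to X_s$ in probability, hence almost surely along a subsequence. The claim follows.
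\end{proof}

\subsection{Approximate minimizers and the bound for \texorpdfstring{$\Th^m$}{the idealized estimator}}

\begin{proposition}[Approximate minimizers]\label{prop:target}
With probability at least $1-e^{-t}$, for all $\varrho\ge0$ and $\T^*\in\TT$,
\[
M(\nu^m,\T^*)\le\inf_{\T\in\TT}M(\nu^m,\T)+\varrho
\qquad\Longrightarrow\qquad
\sqrt{\DD(\nu,\T^*)}\le\Eb+34\,\varepsilon+\sqrt\varrho.
\]
\end{proposition}

\begin{proof}
Let $X_g\coloneqq(\nu^m-\nu)f_g$. We first show that, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:uniform}
\sup_{g\in\G_\TT}\big(|X_g|-6\varepsilon\,\E(g)\big)\le376\,\varepsilon^2.
\end{equation}
For this we may take $\G_\TT$ countable, by Section~\ref{subsec:notation}.

\emph{The scale.} Put $x\coloneqq m\varepsilon^2/B^2$ and $r_0\coloneqq(2C_{\G_\TT}B^2\log(m)/m)^{1/(2+\gamma)}$. Since $\varepsilon\ge r_0$, $\varepsilon\ge m^{-1/2}$ and $e+\sqrt m\le m^2$,
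\[
h_\G(\varepsilon)\le2C_{\G_\TT}r_0^{-\gamma}\log m=mr_0^2/B^2=x-t-2.
\]
Fix an $\varepsilon$-rounding $\pi$ of $(\G_\TT,\|\cdot\|_\infty)$ with at most $e^{x-t-2}$ values.

\emph{The centers.} By Lemma~\ref{lem:loss}, Bernstein's inequality \eqref{eq:bernstein} with $z=x$, and a union bound over the values of $\pi$, with probability at least $1-2e^{-t-2}$ we have, for all $g$,
\[
|X_{\pi g}|\le4B\,\E(\pi g)\sqrt{\frac{2x}{m}}+\frac{4B^2x}{m}
\le6\varepsilon\,\E(\pi g)+4\varepsilon^2\le6\varepsilon\,\E(g)+16\,\varepsilon^2.
\]
The last step uses $\E(\pi g)\le\E(g)+2\varepsilon$.

\emph{The remainders.} By Lemma~\ref{lem:loss}, changing one observation changes $X_g-X_{g'}$ by at most $8B\|g-g'\|_\infty/m$. Hence \eqref{eq:mcdiarmid} gives \eqref{eq:increments} with $a=6B/\sqrt m$. By Lemma~\ref{lem:chain} with $r=\varepsilon$, with probability at least $1-e^{-x}$ we have, for all $g$,
\[
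|X_g-X_{\pi g}|\le360\,B\varepsilon\sqrt{x/m}=360\,\varepsilon^2.
\]
The two failure probabilities sum to at most $3e^{-t-2}\le e^{-t}$, which proves \eqref{eq:uniform}.

\emph{Completing the square.} Suppose that \eqref{eq:uniform} holds, and let $\T^*$ be a $\varrho$-approximate minimizer with embedding $g^*\coloneqq g_{\T^*}$. For every $g\in\G_\TT$ we have $\nu^mf_{g^*}\le\nu^mf_g+\varrho$, that is, $\E(g^*)^2+X_{g^*}\le\E(g)^2+X_g+\varrho$. Using \eqref{eq:uniform} on both sides and adding $9\varepsilon^2$ gives
\[
\big(\E(g^*)-3\varepsilon\big)^2\le\big(\E(g)+3\varepsilon\big)^2+752\,\varepsilon^2+\varrho.
\]
Since $752\le28^2$, taking square roots yields $\E(g^*)\le\E(g)+34\varepsilon+\sqrt\varrho$. Now take the infimum over $g$.
\end{proof}

Item 1 of Theorem~\ref{thm:main} is the case $\T^*=\Th^m$, $\varrho=0$.

\subsection{Reference sampling and the bound for \texorpdfstring{$\Th^{m,n}$}{the practical estimator}}

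\begin{proposition}[Reference-sampling error]\label{prop:reference}
Let Assumption~\ref{ass:2} hold, let $n\ge2$, and put $Z_\T\coloneqq M^n(\nu^m,\T)-M(\nu^m,\T)$. With probability at least $1-e^{-t}$,
\[
\sup_{\T,\T'\in\TT}|Z_\T-Z_{\T'}|\le\varrho_{m,n}.
\]
\end{proposition}

\begin{proof}
We may take $\TT$ countable. Condition on the target sample, so that only the $mn$ independent variables $v_{i,j}$ are random. The two factors of each inner product in \eqref{eq:Mn} are then independent with mean $g_\T(y_i)-\varphi(u_i)$. Thus $Z_\T$ has mean zero.

Consider the pseudometric $d(\T,\T')\coloneqq\min\{\|\T-\T'\|_\infty,2B/\Lambda\}$, which is at most $\cc_1$. Since $\varphi$ is bounded and Lipschitz, the $L^\infty$ embedding shows that, for almost every target sample and all $i,\T,\T'$,
\[
\|\varphi(\T(y_i,v))-\varphi(\T'(y_i,v))\|\le\Lambda\,d(\T,\T')\qquad\text{for }\eta_\V\text{-a.e.\ }v.
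\]
By \eqref{eq:lip}, $M^n(\nu^m,\T)-M^n(\nu^m,\T')$ is therefore an average of $mn(n-1)$ terms of absolute value at most $4B\Lambda\,d(\T,\T')$. Each $v_{i,j}$ occurs in $2(n-1)$ of them, so changing it changes $Z_\T-Z_{\T'}$ by at most $16B\Lambda\,d(\T,\T')/(mn)$. Hence \eqref{eq:mcdiarmid}, with $N=mn$, gives \eqref{eq:increments} for $Z$ with $a=12B\Lambda/\sqrt{mn}$.

If $\cc_1=0$, all increments vanish almost surely and we are done. Otherwise, apply Lemma~\ref{lem:chain} with $h=h_\TT$, which is allowed because $d(\T,\T')\le\|\T-\T'\|_\infty$. Take $r=\cc_1$, $x=h_\TT(\cc_1)+t+1$, and a constant map $\pi$, which is a $\cc_1$-rounding. With conditional probability at least $1-e^{-t}$, the triangle inequality then gives
\[
\sup_{\T,\T'}|Z_\T-Z_{\T'}|\le120\,a\cc_1\sqrt x
\le1440\,\frac{B\Lambda\cc_1\sqrt{h_\TT(\cc_1)}+B\Lambda\cc_1\sqrt{t+1}}{\sqrt{mn}}\le\varrho_{m,n},
\]
because $B\Lambda\cc_1\sqrt{h_\TT(\cc_1)}=\C_4$ and $\Lambda\cc_1\le2B$. Averaging over the target sample finishes the proof.
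\end{proof}

\begin{proof}[Proof of item 2 of Theorem~\ref{thm:main}]
The events of Propositions~\ref{prop:target} and~\ref{prop:reference} hold together with probability at least $1-2e^{-t}$. On them, the minimality of $\Th^{m,n}$ gives, for every $\T\in\TT$,
\[
M(\nu^m,\Th^{m,n})\le M(\nu^m,\T)+Z_\T-Z_{\Th^{m,n}}\le M(\nu^m,\T)+\varrho_{m,n}.
\]
Apply Proposition~\ref{prop:target} with $\T^*=\Th^{m,n}$ and $\varrho=\varrho_{m,n}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:MHST}]
Since $\C_1\ge2C_{\G_\TT}B^2$, $\C_2\ge2B^2$ and $\log m\ge1$, we have $\varepsilon^2\le\mathcal S_m$. The claim for $\Th^{m,n}$ is vacuous unless $t>\log2$. In that case $t+1\le4t$, so $\varrho_{m,n}\lesssim(\C_4+B^2\sqrt t)/\sqrt{mn}$. Squaring items 1 and 2 of Theorem~\ref{thm:main} now gives both bounds, even without the nonnegative term $\C_3/m$.
\end{proof}

\end{document}
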